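\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{problem}{\bf Problem}
\newtheorem{assumption}{\bf Assumption}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\LARGE \bf Speed limits for safe tube-based path-following among separated thin obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast a disturbed robot with bounded acceleration and sensor range $L$ can follow a straight path, inside a prescribed tube, with guaranteed safety in unknown clutter. The obstacles are thin and mutually separated, and the robot has an obstacle-free run-up. The tube radius and the obstacle spacing are large compared with the safety distance, and $L$ is large compared with the spacing. For a sensor that reports all obstacles in range, we find the largest guaranteed speed up to a dimensional constant when the tube or the range is the binding constraint, and up to a logarithm when the spacing is. When the range binds, this speed grows as $L^{1/2}$ in the plane or among tree trunks, and as $L^{3/4}$ among small bodies in space. It then exceeds the stopping-distance bound by an unbounded factor. With an enlarged safety distance, the same law holds for point obstacles that move unpredictably at bounded speed. For static opaque obstacles and a line-of-sight sensor, it holds up to a polylogarithmic factor. The upper bounds apply to every deterministic controller.
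\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{robot} that follows a path through an unknown environment has two tasks: to stay in a tube around the path and to keep away from obstacles. With bounded acceleration, it can guarantee both only up to some speed. This speed decides how much is gained from a stronger actuator, a longer sensor range or a wider corridor.

\subsection{Obstacle avoidance}
Nunes \emph{et al.} \cite{nunes} combine vector-field guidance \cite{rezende}, a barrier function \cite{ames} and a robust tracking loop into an acceleration law for a disturbed double integrator among moving points. Their input is unbounded, and the robot may leave the tube whenever safety requires it. In this work, we keep their system, tube and safety distance, bound the input, and ask at which speeds the tube never has to be left.

\subsection{Speed limits}
The usual way to guarantee safety is to remain able to stop inside the sensed free space \cite{fox,faster}. This needs no assumption on static clutter, but it limits the speed to $\sqrt{2\alpha L}$, where $\alpha$ is the available acceleration. Falanga \emph{et al.} \cite{falanga} analyze swerving around one obstacle of size $\lambda$. Without latency, this allows a speed of order $L\sqrt{\alpha/\lambda}$, an estimate still used in sensor design \cite{radar}. It does not ensure that the next obstacle can be avoided.

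The closest work on many obstacles is probabilistic. Karaman and Frazzoli \cite{karaman} prove that a critical speed exists in an ergodic planar forest known in advance. They bound it for a single integrator in a Poisson forest. Choudhury \emph{et al.} \cite{choudhury} treat lattice planners with nonlinear dynamics in a Poisson forest. In contrast, our guarantee covers every environment of a class, discovered online. To our knowledge, matching worst-case bounds were not known in this setting.

\subsection{Occlusion and moving obstacles}
A line-of-sight sensor does not see behind obstacles \cite{janson}, and a robot that is too fast to stop cannot wait for a better view. We choose its viewpoints so that each scan halves the number of unresolved cells ahead. The count behind this step is a discrete form of Kaufman's energy argument for projections \cite{kaufman}. For moving obstacles, we derandomize a multiscale evasive motion with a potential in the manner of Erd\H{o}s and Selfridge \cite{erdos}. One of our obstacle constructions is a curved, single-scale relative of the dense forests of \cite{solomon,alon}.

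\subsection{Robustness}
As in tube-based control \cite{mayne,nunes}, we plan for an undisturbed system and track the plan. Unlike \cite{nunes}, we take the disturbance bound as known. Our upper bounds show that this architecture does not reduce the attainable speed beyond the factors stated below.

\subsection{Contributions}
Let $R$ be the tube radius and $\lambda$ the safety distance. Let the obstacles be $s$ apart, each within $\lambda$ of an affine subspace of dimension $n-1-\mu$ in $\mathbb R^n$, with $\mu\ge1$. Let $u$ bound their speed, and define
\begin{equation}\label{eq:V}
\begin{gathered}
\Lambda=\max\Big\{\lambda,\frac{u^2}{\alpha}\Big\},\quad
q=\min\Big\{\frac R\Lambda,\Big(\frac Ls\Big)^{1/\mu},\frac s\Lambda\Big\},\\
V=s\sqrt{\alpha/\Lambda}\;q^{\mu-1/2}.
\end{gathered}
\end{equation}
For a straight path with a free run-up and large $q$, and with constants $c,C$ that depend only on $n$, the contributions are:
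\begin{itemize}
\item Controllers that guarantee the speed $cV$ among static obstacles or moving points, if the sensor reports everything in range;
\item A controller that guarantees the speed $cV/(\log q)^{2n+3}$ among static opaque obstacles with a line-of-sight sensor;
\item A proof that no deterministic controller guarantees more than $CV$ if $q<s/\Lambda$, or more than $CV\log q$ otherwise.
\end{itemize}

\section{Problem statement}
Let $n\ge2$ and $m=n-1$, and write $p=(x,y)\in\mathbb R\times\mathbb R^m$. The target path is the $x$-axis. The robot obeys
\begin{equation}\label{eq:sys}
\dot p=v,\quad \dot v=a+a_d,\quad \|a\|\le A,\quad \|a_d\|\le d<A,
\end{equation}
and we put $\alpha=A-d$. The disturbance $a_d(t,a)$ is measurable in $t$ and Lipschitz in $a$, so it includes a loss of actuator effectiveness.

\begin{assumption}[Clutter]
Fix $0\le k\le n-2$ and let $\mu=m-k$. The obstacle set $\mathcal O$ belongs to one of two classes.
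\begin{itemize}
\item \emph{Static} ($u=0$). It is a union of closed sets at mutual distance at least $s$. Each lies in the $\lambda$-neighborhood of some affine subspace of dimension $k$.
\item \emph{Moving} ($k=0$). It consists of points that move arbitrarily with speed at most $u$ and are at mutual distance at least $s$ at all times.
\end{itemize}
\end{assumption}

In space, $k=0$ describes small bodies of any shape, and $k=1$ describes trunks and wires of any orientation.

The \emph{range sensor} returns the part of $\mathcal O(t)$ within distance $L$ of $p(t)$. The \emph{line-of-sight sensor} returns only the set of points $z$ in that ball for which the segment $[p(t),z]$ misses $\mathcal O$. A controller is a deterministic causal rule, based on the state and the sensor, that gives a unique solution of \eqref{eq:sys}. It knows the parameters, but not $\mathcal O$. We allow $R=\infty$ and $L=\infty$.

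\begin{problem}[Guaranteed speed]\label{prob}
A speed $v_r$ is \emph{guaranteed} if there are a controller and a run-up length $X$ with the following property. From $p(0)=0$ and $v(0)=(v_r,0)$, for every disturbance and every obstacle set of the class that stays in $\{x\ge X\}$,
\[
\|y(t)\|\le R,\quad \dist(p(t),\mathcal O(t))\ge\lambda\quad\forall t\ge0,
\]
and $\liminf_{t\to\infty}x(t)/t\ge v_r$. Find the supremum $v^*$ of the guaranteed speeds.
\end{problem}

Only the average speed is prescribed, so the robot may brake or turn back. Our solution has three parts.
\begin{itemize}
\item First, we construct nominal plans for each class and sensor;
\item Then, we track them with the input left over;
\item Finally, we construct obstacle sets that defeat any faster controller.
\end{itemize}

Throughout, $|\cdot|$ is the maximum norm, and $c,C,c_0,C_1,\dots$ are positive constants that depend only on $n$. We assume $q\ge q_0(n)$, where $q_0$ is chosen after all other constants.

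\section{Nominal control}
A \emph{plan} is a trajectory $\bar p(t)=(v_rt,\bar y(t))$ with $\bar y(0)=\dot{\bar y}(0)=0$. It is computed causally from a sensor that stays within $\Lambda$ of $\bar p$. It is \emph{valid} if, at all times,
\begin{equation}\label{eq:valid}
\|\ddot{\bar p}\|\le\alpha/2,\quad\|\bar y\|\le R-\Lambda,\quad\dist(\bar p,\mathcal O)\ge2\Lambda.
\end{equation}
All plans are built from $\sigma(t)=t-\sin(2\pi t)/(2\pi)$ on $[0,1]$. Here $0\le\sigma'\le2$ and $|\sigma''|\le2\pi$, and both derivatives vanish at the endpoints.

\subsection{Static obstacles}
Here $\Lambda=\lambda$. For a small $c_0$, let $Q$ be the power of two in $(c_0q/2,c_0q]$. Given $\theta\in[1/Q,1]$, set
\begin{gather*}
\delta=1/Q,\quad r=2\lambda Q,\quad \ell=\theta sQ^\mu,\\
T=(4\pi\sqrt m\,r/\alpha)^{1/2},\quad v_r=\ell/T.
\end{gather*}
Then $v_r\ge c\theta V$, $r\le2c_0\min\{R,s\}$ and $s\le\ell\le c_0\theta L$.

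In this subsection and the next, we use the coordinates $(x/\ell,y/r)$ and the maximum norm. A physical distance of at most $\lambda$ becomes a distance of at most $\delta/2$. The \emph{window} $W_j=[j,j+1]\times[0,1]^m$ is divided into $Q^n$ closed \emph{cells} of side $\delta$. A cell is \emph{marked} if it is within $2\delta$ of $\mathcal O$.

The $2\delta$-neighborhood of a window has physical length at most $2\ell$ and a cross-section of diameter at most $s/2$. Points of different obstacles in it therefore differ by at least $s/2$ in $x$, so it meets at most $5\ell/s$ obstacles. Each obstacle lies within $\delta/2$ of a $k$-dimensional affine subspace and marks at most $CQ^k$ cells of the window. Hence
\begin{equation}\label{eq:marked}
\text{each window has at most } C\theta Q^m\text{ marked cells.}
\end{equation}

The plan passes through \emph{knots} $\xi_j\in\{0,\delta,\dots,1-\delta\}^m$, with $\xi_0=0$. At time $jT$ it selects $\xi_{j+1}$, and during the next $T$ time units it follows the \emph{arc}
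\begin{equation}\label{eq:arc}
\big(j+t,\ \xi_j+\sigma(t)(\xi_{j+1}-\xi_j)\big),\quad 0\le t\le1.
\end{equation}
The first two conditions of \eqref{eq:valid} then hold. A uniformly random knot lies in a given cube of side $\rho\ge\delta$ with probability at most $(2\rho)^m$.

A \emph{cover} $\mathcal F_j$ is a finite family of closed cubes in $W_j$, of side at least $\delta$, such that all other points of $W_j$ are farther than $\delta$ from $\mathcal O$. Its \emph{weight} is the sum of the $m$-th powers of the sides. An arc that avoids a cover satisfies the last condition of \eqref{eq:valid}. A knot is \emph{open} for $\mathcal F_j$ if at most a quarter of the arcs leaving it in $W_j$ meet $\mathcal F_j$. A choice of $\xi_{j+1}$ is \emph{admissible} if \eqref{eq:arc} avoids $\mathcal F_j$ and $\xi_{j+1}$ is open for $\mathcal F_{j+1}$.

\begin{lemma}[Recursive feasibility]\label{lem:rec}
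If $\xi_j$ is open for $\mathcal F_j$ and $\mathcal F_{j+1}$ has weight at most $w_0=20^{-m}/16$, then at least half of the knots are admissible.
\end{lemma}
\begin{proof}
Consider an arc with independent uniform endpoints. If it meets a cube of side $\rho$, then its ordinate at the cube's left face lies in a fixed cube of side $5\rho$. One endpoint enters this ordinate with coefficient at least $1/2$. Given the other endpoint, it is confined to a cube of side $10\rho$. The probability is thus at most $(20\rho)^m$.

So a random arc meets $\mathcal F_{j+1}$ with probability at most $1/16$. By Markov's inequality, at most a quarter of the knots are not open for $\mathcal F_{j+1}$. At most another quarter give an arc from $\xi_j$ that meets $\mathcal F_j$.
\end{proof}

\begin{lemma}[Range sensor]\label{lem:range}
For static obstacles and the range sensor, there is a valid plan with $v_r\ge cV$.
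\end{lemma}
\begin{proof}
Let $\mathcal F_j$ consist of the marked cells. By \eqref{eq:marked}, its weight is at most $w_0$ if $\theta$ is a small constant. At time $jT$, both $\mathcal F_j$ and $\mathcal F_{j+1}$ are known. With $X=2\ell$, the cover $\mathcal F_0$ is empty and $\xi_0$ is open. By Lemma~\ref{lem:rec}, an admissible knot can be chosen at every step.
\end{proof}

\subsection{Occlusion}
With a line-of-sight sensor, the cover must contain every unseen cell. The shadows in a single scan can be far too heavy, so we process each window over several scans. Concentrated groups of unseen cells are put into the cover. The rest are spread out, and a suitable viewpoint exposes half of them, wherever the unknown obstacles are.

\begin{lemma}[Line-of-sight sensor]\label{lem:los}
For static obstacles and the line-of-sight sensor, there is a valid plan with $v_r\ge cV/(\log q)^{2n+3}$.
\end{lemma}
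\begin{proof}
Let $H=n\log_2Q+1$, $B=C_1H^2$ and $\theta=c_1H^{-(2m+5)}$, with $C_1$ large and then $c_1$ small. Note that $2m+5=2n+3$.

\emph{Step 1: Schedule.} Scan $j$ is taken at time $jT$, from within $\delta/2$ of $P_j=(j,\xi_j)$. It \emph{clears} the cell with center $z$ if it sees the entire cube $\{|\cdot-z|\le2\delta\}$. A cleared cell is farther than $3\delta/2$ from $\mathcal O$. We take $X=(H+3)\ell$ and declare all cells of $W_0,\dots,W_{H+1}$ cleared.

Every later window $W_i$ starts with all cells \emph{pending} and with $\mathcal F_i$ empty. It is processed in rounds $h=0,\dots,H-1$, and round $h$ uses scan $j=i-H-1+h$. The cubes to be seen are in range because $H\ell\le c_0c_1L$. A cell stops being pending when it is cleared or lies in a cube of $\mathcal F_i$.

We show by induction that at most $M=2^{-h}Q^n$ cells are pending at the start of round $h$, and at most $M/2$ at its end. Since $2^{-H}Q^n<1$, no cell is pending after scan $i-2$, and $\mathcal F_i$ is then a cover.

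\emph{Step 2: Pruning.} The round starts just after scan $j-1$, before $\xi_j$ is selected. Call a dyadic subcube of $W_i$ of side $\rho\ge\delta$ \emph{heavy} if it contains more than $B\rho^mM$ pending cells. Add the maximal heavy cubes to $\mathcal F_i$. Their interiors are disjoint, so their weight is at most $1/B$. The final weight of $\mathcal F_i$ is thus at most $H/B\le w_0$. After pruning, for every $\Delta\ge\delta$,
\begin{equation}\label{eq:spread}
\begin{gathered}
\text{at most } CB\Delta^mM \text{ pending centers}\\
\text{lie within $\Delta$ of any point.}
\end{gathered}
\end{equation}

\emph{Step 3: The viewpoint.} When $\xi_j$ is selected, the covers $\mathcal F_{j-1}$ and $\mathcal F_j$ are complete. For $z=(x_z,y_z)$, let
\[
\Pi(z)=(y_z-\xi_j)/(x_z-j)
\]
be its direction from $P_j$. Call $z,z'$ \emph{aligned} if $|\Pi(z)-\Pi(z')|\le2\delta$. For each of the at most $H$ windows that use scan $j$, we require the following.
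\begin{itemize}
\item[(a)] The segment $[P_j,z]$ meets $\mathcal F_j$ for at most $M/4$ pending centers $z$.
\item[(b)] At most $C_2H^{2m+4}\delta^mM^2$ ordered pairs of pending centers, equal pairs included, are aligned.
\end{itemize}
We show that a uniform $\xi_j$ violates each requirement with probability at most $1/(8H)$.

For (a), note that $x_z-j\ge2$. Inside $W_j$, the segment has slope at most $1/2$, and $\xi_j$ enters its ordinate with coefficient at least $1/2$. It therefore meets a cube of side $\rho$ with probability at most $(8\rho)^m$. The expected count in (a) is at most $8^mHM/B$, and Markov's inequality applies for large $C_1$.

For (b), let $D=x_z-j$ and $D'=x_{z'}-j$, both in $[2,H+2]$, and let $\Delta=|z-z'|$. Alignment implies
\[
|y_z-y_{z'}|\le2(H+2)\delta+|D-D'|.
\]
If $\Delta>4(H+2)\delta$, it therefore requires $|D-D'|\ge\Delta/2$. The coefficient of $\xi_j$ in $\Pi(z)-\Pi(z')$ is $1/D'-1/D$, so $\xi_j$ is then confined to a cube of side $8(H+2)^2\delta/\Delta$. In all cases, the probability of alignment is at most
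\[
C\big(H^2\delta/\max\{\Delta,\delta\}\big)^m.
\]
Sum over the at most $H$ dyadic ranges of $\Delta$, using \eqref{eq:spread}. The expected number of aligned pairs is at most $CBH^{2m+1}\delta^mM^2$, and Markov's inequality applies for large $C_2$.

At most a quarter of the knots thus violate some requirement. By Lemma~\ref{lem:rec}, some admissible knot satisfies them all, and we select it.

\emph{Step 4: The scan.} Suppose the pending cell with center $z$ is not cleared. Then an obstacle point lies on a segment from the sensor to the cube around $z$. Hence, for some $t\in[0,1]$, the point $\zeta=P_j+t(z-P_j)$ is within $(1-t)\delta/2+2t\delta$ of $\mathcal O$.

If $\zeta\in W_j$, then $t\le1/2$ and this distance is at most $5\delta/4$. So $\zeta$ is in no cleared cell and must lie in a cube of $\mathcal F_j$. By (a), this case accounts for at most $M/4$ centers.

Otherwise, $\zeta$ lies in a marked cell of one of $W_{j+1},\dots,W_i$, and we assign $z$ to that cell. By \eqref{eq:marked}, there are at most $CH\theta Q^m$ such cells. We have $\Pi(\zeta)=\Pi(z)$, and $\Pi$ varies by at most $2\delta$ on such a cell. Centers assigned to the same cell are therefore aligned. By the Cauchy--Schwarz inequality and (b), the number $K$ of assigned centers satisfies
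\[
K^2\le CH\theta Q^m\cdot C_2H^{2m+4}\delta^mM^2\le M^2/16.
\]
At most $M/2$ cells remain pending, which completes the induction. All knots are admissible, so the plan is valid.
\end{proof}

\subsection{Moving obstacles}
An obstacle that moves can home in on a plan announced long in advance. We therefore add corrections on shorter time scales, each selected as late as possible.

\begin{lemma}[Moving points]\label{lem:mov}
For moving obstacles and the range sensor, there is a valid plan with $v_r\ge cV$.
\end{lemma}
\begin{proof}
Choose units with $\Lambda=\alpha=1$, so that $u\le1$.

\emph{Step 1: The plan.} Let $r=16^J\in(c_0q/16,c_0q]$ and $T_0=(24\pi\sqrt m)^{1/2}$. For $0\le h\le J$ put $T_h=4^hT_0$. Put $r_h=8^h$ for $h<J$, and $r_J=r$. Let $T=T_J=T_0\sqrt r$ and $v_r=\theta sr^m/T$, where $\theta$ is a small constant. Then $v_r\ge c\theta V$, and $v_r\ge c\theta r^{3/2}$ because $s\ge r$.

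Let $\beta(t)$ equal $\sigma(t)$ on $[0,1]$, $1-\sigma(t-1)$ on $[1,2]$, and $0$ elsewhere. Set
\[
\bar y(t)=\sum_{h=0}^J\sum_{j\ge0}r_h\,\beta(t/T_h-j)\,\xi_{h,j},
\]
where $\xi_{h,j}\in[-1,1]^m$ is selected at time $jT_h$. Simultaneous selections are made one after another. At most two terms of each level are active, so
\[
|\bar y|\le2r,\quad|\dot{\bar y}|\le C\sqrt r,\quad\|\ddot{\bar y}\|\le12\pi\sqrt m/T_0^2=1/2.
\]

\emph{Step 2: Enrollment.} Take $X=4v_rT$. The lead $x_o(t)-v_rt$ of an obstacle $o=(x_o,y_o)$ equals $3v_rT$ at a unique time $t^0$. Let $\vartheta=t^0+3T$. The lead lies in $[-2,2]$ only when
\[
|t-\vartheta|\le(3T+2)/(v_r-1)\le C/(\theta r).
\]
During this time, $y_o-\bar y$ stays within $1$ of its value at $\vartheta$. It thus suffices to ensure
\begin{equation}\label{eq:miss}
|y_o(\vartheta)-\bar y(\vartheta)|>3.
\end{equation}
This is automatic if $|y_o(t^0)|>3r$. Otherwise, we \emph{enroll} $o$ at time $t^0$. It stays in range until $\vartheta$, and it can be tracked because the obstacles are separated.

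The obstacles enrolled during $[t,t+T]$ lie, at time $t$, in a box of length $(v_r+1)T$ and lateral half-width $4r$. As for \eqref{eq:marked}, their number is at most $C\theta r^m$.

\emph{Step 3: The risk of one obstacle.} Write $\bar y(\vartheta)=\sum_b\omega_b\xi_b$, over the indices $b=(h,j)$ with $\omega_b=r_h\beta(\vartheta/T_h-j)>0$. All these coefficients are selected between $t^0$ and $\vartheta$. For each level $h$, fix an index $b_h$ whose selection time $t_h$ satisfies $T_h/2\le\vartheta-t_h\le3T_h/2$. Then $\omega_{b_h}\ge r_h/2$. With $t_{J+1}=t^0$ and $t_{-1}=\vartheta$, we have $t_{J+1}<t_J<\dots<t_{-1}$. Let $\eta_h(t)$ be the length of $[t,\infty)\cap[t_{h+1},t_h]$.

Let $\chi_\rho$ be the indicator of $\{|z|\le\rho\}\subset\mathbb R^m$. Put
\[
g_b=(2\omega_b)^{-m}\chi_{\omega_b+\eta},
\]
where $\eta=\eta_h(t)$ if $b=b_h$, and $\eta=0$ for the other indices. Let $G_t$ be the convolution of $\chi_{3+\eta_{-1}(t)}$ with all $g_b$ whose coefficient is not yet selected. Define
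\[
\Psi_o(t)=G_t(Z(t)),\quad Z(t)=y_o(t)-\sum_{b\text{ selected}}\omega_b\xi_b,
\]
and keep $\Psi_o$ constant after $\vartheta$. It has four properties.

(i) Between selections, $\Psi_o$ does not increase. In a time $\Delta$, the point $Z$ moves by at most $\Delta$, while the cube of one factor of $G_t$ shrinks by $\Delta$. The shrunken cube, translated by that displacement, lies in the old one.

(ii) When $\xi_b$ is selected, $g_b$ is the density of $\omega_b\xi$ for $\xi$ uniform on $[-1,1]^m$. So the mean of the new value of $\Psi_o$ over $\xi_b$ equals the old value.

(iii) At enrollment, $\Psi_o\le Cr^{-m}$. To see this, bound $g_{b_J}$ by its supremum, which is at most $r^{-m}$, and bound the other factors by their integrals. Since $\eta_{-1}\le3T_0/2$ and $\eta_h\le6T_h$ for $0\le h<J$, the product of these integrals is at most
\[
(6+3T_0)^m\prod_{h\ge0}(1+12T_02^{-h})^m\le C.
\]

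(iv) $\Psi_o(\vartheta)=1$ if \eqref{eq:miss} fails.

\emph{Step 4: Selection.} Let $\Sigma(t)=\sum_oe^{\vartheta_o/T}\Psi_o(t)$, summed over the obstacles enrolled so far. By (ii), each coefficient can be selected so that $\Sigma$ does not increase. By (i), $\Sigma$ then grows only at enrollments. By (iii) and Step 2,
\[
\Sigma(t)\le Cr^{-m}\sum_{\vartheta_o\le t+3T}e^{\vartheta_o/T}\le C\theta e^{t/T}.
\]
Choose $\theta$ with $C\theta<1$. Taking $t=\vartheta_o$ gives $\Psi_o(\vartheta_o)<1$, so \eqref{eq:miss} holds by (iv).
\end{proof}

\section{Robust control}
Let $e_p=p-\bar p$, $\kappa=\sqrt{\alpha/(4\Lambda)}$ and $e_v=\dot e_p+\kappa e_p$. Apply
\begin{equation}\label{eq:law}
a=\ddot{\bar p}-\kappa\dot e_p-\frac{d}{\kappa\Lambda}\,e_v.
\end{equation}

\begin{lemma}[Invariant tube]\label{lem:tube}
If $\|\ddot{\bar p}\|\le\alpha/2$ and $e_p(0)=\dot e_p(0)=0$, then $\|e_p\|\le\Lambda$ and $\|a\|\le A$ at all times.
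\end{lemma}
\begin{proof}
We have $\dot e_v=-de_v/(\kappa\Lambda)+a_d$, so $\|e_v\|\le\kappa\Lambda$. From $\dot e_p=-\kappa e_p+e_v$ we get $\|e_p\|\le\Lambda$ and $\|\dot e_p\|\le2\kappa\Lambda$. Hence $\|a\|\le\alpha/2+2\kappa^2\Lambda+d=A$.
\end{proof}

The sensor therefore stays within $\Lambda$ of the plan, as was assumed. By \eqref{eq:valid}, the speed of any valid plan is guaranteed.

\section{Speed limits}
It suffices to consider the range sensor, whose output determines that of the line-of-sight sensor. Suppose that $v_r$ is guaranteed. Throughout this section we use the disturbance $a_d=-(d/A)a$, so that $\|\ddot p\|\le\alpha$. For any obstacle set of the class, there is a first time $t_0$ at which $x(t)-v_rt/2$ reaches $X+\lambda$. It satisfies
\begin{equation}\label{eq:t0}
x(t_0)=\max_{t\le t_0}x(t)\ge X+\lambda,\quad\dot x(t_0)\ge v_r/2.
\end{equation}
We treat static obstacles first, and write $\mathcal V(z)=s\sqrt{\alpha/\lambda}\,z^{\mu-1/2}$.

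\subsection{Tube radius and sensor range}
A fast robot moves sideways so slowly that obstacles spread along its route act as a wall.

\begin{lemma}[Raster]\label{lem:raster}
Let $\rho\ge\lambda$, $\gamma=\lambda/(2n)$, $N=\lceil2\rho/\gamma\rceil+1$ and $b=sN^{\mu-1}$. There is a static obstacle set in $[0,Nb-s]\times[-2\rho,2\rho]^m$ at distance less than $\lambda$ from the graph of every function $y:[0,Nb]\to[-\rho,\rho]^m$ with Lipschitz constant at most $\gamma/b$.
\end{lemma}
\begin{proof}
For $j=\sum_{i=1}^\mu j_iN^{i-1}$ with digits $0\le j_i<N$, let obstacle $j$ be given by $x=js$, by $y_i=-\rho+\gamma j_i$ for $i\le\mu$, and by $|y_i|\le\rho$ for $i>\mu$.

The function $y_\mu(x)+\rho-\gamma x/b$ has a zero $x^*\in[0,(N-1)b]$. Take $j_\mu=\lfloor x^*/b\rfloor$, and choose the other digits so that $|y_i(x^*)+\rho-\gamma j_i|\le\gamma$ for all $i\le\mu$. Then $|js-x^*|<b$, so $|y(js)-y(x^*)|\le\gamma$. The graph passes within $2\gamma\sqrt\mu<\lambda$ of obstacle $j$.
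\end{proof}

\begin{lemma}[Tube and range limits]\label{lem:two}
For static obstacles, $v_r\le C\mathcal V(R/\lambda)$ and $v_r\le C\mathcal V((L/s)^{1/\mu})$.
\end{lemma}
\begin{proof}
For the first bound, let $R<\infty$. Repeat the raster with $\rho=R$ periodically from $x=X$ on, with period $Nb$. For all $\tau>0$ we have $\tau\|\dot y\|\le2R+\alpha\tau^2/2$, so $\|\dot y\|\le2\sqrt{\alpha R}$. For a time $v_r/(4\alpha)$ after $t_0$, we have $\dot x\ge v_r/4$. In this time the robot advances by at least $v_r^2/(16\alpha)$, with slope at most $8\sqrt{\alpha R}/v_r$. If $v_r>C\mathcal V(R/\lambda)$, the advance exceeds $2Nb$ and the slope is below $\gamma/b$. The robot crosses a whole raster, and Lemma~\ref{lem:raster} contradicts safety.

For the second bound, let $L<\infty$ and $\rho=c\lambda(L/s)^{1/\mu}$, with $c$ so small that $Nb\le L$ and $2\rho\sqrt m<L$. Run the controller with no obstacles until $t_0$. Let $U=\|v(t_0)\|$ and $U_1=\dot x(t_0)$. Use orthonormal coordinates $(x',y')$ centered at $p(t_0)$, with the $x'$-axis along $v(t_0)$. Place one raster in these coordinates, starting at $x'=2LU/U_1$. It lies in $\{x>x(t_0)+L\}$. By \eqref{eq:t0}, it is not sensed up to $t_0$, so the motion up to $t_0$ is unchanged.

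If the bound fails, then $v_r^2>C_3\alpha L^2/\rho$ with $C_3$ as large as we wish. Let $\tau=6L/U_1\le12L/v_r$. On $[t_0,t_0+\tau]$, the velocity changes by at most $\alpha\tau\le U/2$. So $x'$ increases by at least $3LU/U_1$, and the robot crosses the raster. Meanwhile,
\[
\|y'\|\le\frac{\alpha\tau^2}2\le\rho,\quad
\Big\|\frac{dy'}{dx'}\Big\|\le\frac{2\alpha\tau}U\le\frac{48\rho}{C_3L}\le\frac\gamma b.
\]
Lemma~\ref{lem:raster} again contradicts safety.
\end{proof}

\subsection{Obstacle spacing}
Without a tube and with a full map, the robot can choose its direction freely. We place obstacles on wavy sheets, so that every nearly straight trajectory must graze one of them.

\begin{lemma}[Spacing limit]\label{lem:space}
For static obstacles, $v_r\le C\mathcal V(s/\lambda)\log(s/\lambda)$, even if $R=L=\infty$.
\end{lemma}
\begin{proof}
Choose units with $s=1$, and let $N=1/\lambda$ and $\nu=\mu+1$. We use obstacles $\{o\}\times\mathbb R^k$ with $o\in\mathbb R^\nu$, and project the trajectory to $\mathbb R^\nu$. Let $b=KN^{\mu-1}\log N$, with $K$ a large constant. Choose $\rho\in[100b^2N^2,100b^2N^2+1]$ with $2\pi\rho$ an integer. With indices modulo $\nu$, define
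\begin{gather*}
f_i(p)=p_{i+1}+4\rho\sin(p_i/\rho),\\
S=\{p:\dist(f_i(p),\mathbb Z)\le5\lambda\text{ for some }i\}.
\end{gather*}
Each $f_i$ is $5$-Lipschitz. The set $S$ is $2\pi\rho\mathbb Z^\nu$-periodic and has volume at most $10\nu\lambda$ in each unit cube.

\emph{Step 1: The obstacles.} Call a segment a \emph{test segment} if its length is in $[b,3b]$, its endpoints lie in $\lceil4\nu N\rceil^{-1}\mathbb Z^\nu$, and its $\lambda/2$-neighborhood lies in $S$. On the torus $\mathbb R^\nu/2\pi\rho\mathbb Z^\nu$, take a Poisson process of intensity $N$ on $S$. Delete every point that has another within distance $1$. The periodic lift $\mathcal P$ of the remaining points is $1$-separated.

A test segment contains $\lfloor b/10\rfloor$ unit pieces with midpoints $10$ apart. The balls of radius $3$ around these midpoints are disjoint on the torus, and each has expected count at most $C$. With probability at least $cN\lambda^{\nu-1}=cN^{1-\mu}$, such a ball contains exactly one point, and that point is within $\lambda/2$ of the piece. The point then survives. By independence, $\mathcal P$ misses the $\lambda/2$-neighborhood of the segment with probability at most $N^{-cK}$.

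Modulo periods, there are at most $(CK^2N^{2\mu+3})^{2\nu}$ test segments. For large $K$, some realization therefore meets all their neighborhoods. We use its points with $x\ge X$.

\emph{Step 2: Grazing.} Suppose $v_r>C\sqrt{\alpha\rho}$, with $C$ large. Parametrize the trajectory after $t_0$ by arc length, over a length $40\sqrt\nu\rho$. The speed stays above $v_r/4$, and the elapsed time is less than $v_r/(2\alpha)$. Hence $x\ge X+\lambda$ throughout. The curvature is at most $16\alpha/v_r^2$, an arbitrarily small multiple of $1/\rho$.

Choose $i$ with $|p_i'|$ largest at the start. Then $|p_i'|\ge1/(2\sqrt\nu)$ and $|p_{i+1}'|\le2|p_i'|$ throughout. The function $g=f_i(p)$ satisfies
\[
g'=p_{i+1}'+4p_i'\cos(p_i/\rho),\quad|g''|\le5/\rho.
\]
On every stretch of length $4\pi\sqrt\nu\rho$, the cosine takes both values $\pm1$. At those points $g'$ has opposite signs and $|g'|\ge1/\sqrt\nu$. So $g'$ vanishes in the first stretch. It reaches $1/\sqrt\nu$ in absolute value in the second, and $g$ then changes by at least $\rho/(10\nu)>1$ within a length $\rho/5$.

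Let $t_2$ be the first parameter, from that zero on, at which $g$ is an integer. Between the last zero of $g'$ up to $t_2$ and $t_2$ itself, $g$ is monotone and changes by at most $1$. Hence $g'(t_2)^2\le10/\rho$. On $[t_2,t_2+2b]$,
\[
|g-g(t_2)|\le2b\sqrt{10/\rho}+10b^2/\rho\le\lambda.
\]
This piece of the trajectory is within Hausdorff distance $b^2/(2\rho)\le\lambda/8$ of its chord. Rounding the endpoints gives a segment within Hausdorff distance $\lambda/4$ of the piece. On its $\lambda/2$-neighborhood, $|f_i-g(t_2)|\le\lambda+15\lambda/4<5\lambda$, so it is a test segment. The robot thus passes within $3\lambda/4$ of an obstacle, a contradiction.

Finally, $\sqrt{\alpha\rho}\le C\sqrt\alpha\,N^\mu\log N=C\mathcal V(N)\log N$.
\end{proof}

\subsection{Obstacle speed}
\begin{lemma}[Homing]\label{lem:home}
Suppose a controller guarantees $v_r$ among moving obstacles with $u>0$. With a longer run-up and the disturbance above, it keeps a distance of at least $u^2/(16\alpha)$ from every static $2s$-separated set of points.
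\end{lemma}
\begin{proof}
Suppose $\|p(t_1)-o\|<u^2/(16\alpha)$ for a static point $o$. Let $\tau=u/(4\alpha)$ and $t_2=t_1-\tau$. With a long enough run-up, $t_1\ge2\tau$ and $x_o\ge X+s$. Along any trajectory, the prediction $\hat p(t)=p(t)+(t_1-t)v(t)$ has speed at most $\alpha(t_1-t)$ for $t\le t_1$, and $\hat p(t_1)=p(t_1)$. Hence $\|o-\hat p(t_2-\varepsilon)\|\le u^2/(8\alpha)$ for small $\varepsilon>0$.

Repeat the run, but on $[t_2,t_1]$ let this point move as
\[
o(t)=\hat p(t-\varepsilon)+\frac{t_1-t}{\tau}\big(o-\hat p(t_2-\varepsilon)\big),
\]
and let it rest afterwards. Because of the delay, this defines the motion step by step. Its speed is at most $\alpha(\tau+\varepsilon)+u/2\le u$, and it travels at most $u\tau\le s$. The obstacle set is therefore in the moving class. But $\|o(t_1)-p(t_1)\|\le\alpha\varepsilon^2/2<\lambda$, a contradiction.
\end{proof}

We can now state the main result.

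\begin{theorem}[Speed limit]\label{thm}
There are $c,C,q_0>0$, depending only on $n$, such that the following holds in Problem~\ref{prob} whenever $q\ge q_0$, with $\Lambda$, $q$ and $V$ from \eqref{eq:V}.
\begin{itemize}
\item[(i)] With the range sensor, for static or moving obstacles, $v^*\ge cV$.
\item[(ii)] With the line-of-sight sensor, for static obstacles, $v^*\ge cV/(\log q)^{2n+3}$.
\item[(iii)] In all these cases, $v^*\le CV$ if $q<s/\Lambda$, and $v^*\le CV\log q$ if $q=s/\Lambda$.
\end{itemize}
\end{theorem}
\begin{proof}
Parts (i) and (ii) follow from Lemmas~\ref{lem:range}--\ref{lem:tube}. For static obstacles, (iii) follows from Lemma~\ref{lem:two} or Lemma~\ref{lem:space}, according to which term attains the minimum in $q$. For $k=0$, those proofs use only static points and the disturbance $-(d/A)a$. By Lemma~\ref{lem:home}, they apply to the moving class with $s$ replaced by $2s$ and $\lambda$ by $\max\{\lambda,u^2/(16\alpha)\}\in[\Lambda/16,\Lambda]$. This changes only the constants.
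\end{proof}

\section{Results}
\subsection{The three regimes}
According to the binding constraint,
\[
V=\begin{cases}
s\sqrt{\alpha/\Lambda}\,(R/\Lambda)^{\mu-1/2}&\text{(tube)},\\
L\sqrt{\alpha/\Lambda}\,(s/L)^{1/(2\mu)}&\text{(range)},\\
\sqrt{\alpha s}\,(s/\Lambda)^{\mu}&\text{(spacing)}.
\end{cases}
\]
When the range binds, $V=\sqrt{\alpha Ls/\Lambda}$ in the plane and among trunks in space. Among small bodies in space, $V=\sqrt{\alpha/\Lambda}\,s^{1/4}L^{3/4}$. In this regime,
\[
\sqrt q\,\sqrt{\alpha L}\le V=q^{-1/2}L\sqrt{\alpha/\Lambda}.
\]
So the stopping-distance rule is too cautious by an unbounded factor in this class of clutter, even under occlusion. The single-obstacle estimate is too optimistic by a factor of order $\sqrt q$.

With the range sensor, enlarging $R$ beyond $s$ and $L$ beyond $s(s/\Lambda)^\mu$ gains at most a logarithmic factor. Obstacle motion does not change the order of $V$ as long as $u\le\sqrt{\alpha\lambda}$.

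\subsection{Curved and time-varying paths}
The simplest of the plans does not need a straight path.

\begin{corollary}
Consider static obstacles with $k=0$, the range sensor and $q\ge q_0$. There are $v_r\ge cV$ and $T>0$ with the following property. Let $p_r(t)$ be a known $C^2$ reference with $v_r/2\le\|\dot p_r\|\le v_r$ and $\|\ddot p_r\|\le\alpha/4$. Suppose the robot starts at $(p_r(0),\dot p_r(0))$ and no obstacle is within $s$ of $p_r([0,T])$. Then a controller ensures $\|p-p_r\|\le R$ and $\dist(p,\mathcal O)\ge\lambda$ at all times.
\end{corollary}
\begin{proof}
Use the parameters of Lemma~\ref{lem:range}, but with $T=(8\pi\sqrt n\,r/\alpha)^{1/2}$ and $v_r=\ell/T$. Take knots in $\{0,\delta,\dots,1-\delta\}^n$, and let $\bar p-p_r$ be $r$ times their interpolation as in \eqref{eq:arc}. Then $\|\ddot{\bar p}\|\le\alpha/2$.

For small $c_0$, the velocity $\dot p_r$ changes by at most $v_r/4$ in time $T$. During one arc, the reference is therefore within $Cr$ of a given obstacle only inside a time interval of length $Cr/v_r$. In this interval $\bar p$ travels at most $Cr$. Sample it at $CQ$ equally spaced instants. At each of them, a random arc is within $3\lambda$ of the obstacle with probability at most $CQ^{-n}$. So it comes within $2\lambda$ of the obstacle with probability at most $CQ^{-m}$.

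At most $C\ell/s=C\theta Q^m$ obstacles are near the arc. For small $\theta$, the total probability is thus at most $1/16$. This is all that the Markov argument of Lemma~\ref{lem:rec} needs, and Lemma~\ref{lem:tube} completes the proof.
\end{proof}

\section{Conclusion}
This work determined the order of the largest speed at which tube-following along a straight path and safety can both be guaranteed among separated thin obstacles, for large $q$. With a range sensor, the bounds match up to a constant when the tube or the range binds. A logarithmic gap remains when the spacing binds, and a polylogarithmic gap remains under occlusion. We do not know whether these gaps are real, and we have not treated obstacles that both move and occlude. The constants are not optimized, so the results are scaling laws and not tuning rules.

\end{document}
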